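# When Do the Optimal Routes of Route-and-Aggregate Federated Learning Form a Single Tree? A Square-Root Law for Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Route-and-Aggregate (R&A) decentralized federated learning sends each model along the route with the smallest end-to-end packet error rate. The route of each pair of nodes is optimized separately. This paper asks when all these routes nevertheless lie on one spanning tree. We consider $N$ nodes with an arbitrary topology, arbitrary mean link gains, and independent Rayleigh fading. We prove that, outside an event of vanishing probability, the routes collapse onto a tree whenever some spanning tree has signal-to-noise ratio (SNR) at least $\sqrt N\ln^4N$ on every link. A converse shows that the exponent is exact. The threshold is $N^{1/2+o(1)}$ on random geometric networks and on every regular 4-edge-connected topology, whatever its degree or dimension. On the regular topologies, at mean SNR $\bar\gamma$, the expected number of links used beyond the tree is $N/\bar\gamma^2$ up to logarithmic factors. The same theorems determine the exponent of a transition in shortest-path routing that was observed numerically in 2005. Above the threshold, the convergence bound of R&A can be met with $2(N-1)$ packets per model segment.

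**Index Terms—** Decentralized federated learning, routing, minimum spanning tree, percolation, strong disorder.

## I. Introduction

In decentralized federated learning (D-FL) over a multi-hop network, models reach their recipients through relays and can be corrupted on the way. Li *et al.* [1] introduced R&A D-FL, in which every client averages the model segments that arrive intact. Their convergence bound is smallest when each pair of clients uses the route with the minimum end-to-end packet error rate (E2E-PER). Routing thus splits into one shortest-path problem per pair.

This prescription does not describe the network that the routes form together. That network decides whether traffic is spread out, whether one relay is critical, and whether relays can combine models. In the ten-client example of [1], all 45 optimal routes turn out to use the same nine links (Section V). We ask how strong the links of a general network must be for this to happen.

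Link costs decay exponentially in the SNR, so a tree must appear eventually. The elementary argument requires all costs to differ by factors of two. With $m$ links of mean SNR $\bar\gamma$, this needs $\bar\gamma\gg m^2$. A closer look shows that a route leaves the tree only if *three* links on a cycle have nearly equal SNRs, which a given triple does with probability about $\bar\gamma^{-2}$. The difficulty is to show that only about $N$ of the $m^3$ triples matter. This must hold even at percolation thresholds, where cycles are long and, for most graphs, no critical exponent is known.

The paper makes three contributions.

- **A bound for every network.** The probability that the routes do not form a tree is at most $O(\ln^6N)$ times the expected sum of inverse squared SNRs over the best spanning tree, plus $O(N^{-6})$. No assumption is made on the topology or the mean gains (Theorem 1).
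- **A matching exponent.** Networks with a linear amount of redundancy have no tree routing below SNR of order $\sqrt N$ (Theorem 2). The threshold is therefore $N^{1/2+o(1)}$ for tori of every dimension at least two, hypercubes, and random geometric networks alike (Corollaries 1 and 2).
- **Consequences for learning.** Above the threshold, one node lies on more than half of all routes. In return, the $N(N-1)$ link crossings per model segment can be reduced to $2(N-1)$ with the same convergence bound (Proposition 1).

Section II reviews earlier work and Section III sets up the model. Section IV states the results, Section V examines the network of [1], and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise. Euler's number is $\mathrm e$, while $e,f,g$ are links.

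## II. Related Works

Several studies of multi-hop federated learning impose a routing structure by design. In [2], spanning trees are optimized jointly with model pruning. In [3], relays aggregate models on their way to a server. These works do not ask when unconstrained optimal routes form a tree.

In statistical physics, optimal paths are known to follow the minimum spanning tree in the limit of infinitely strong disorder [4], [5]. For a *single* typical path, scaling arguments and simulations place the crossover at disorder strength $L^{1/\nu}$ on a lattice of side $L$, where $\nu$ is the correlation-length exponent, and at $N^{1/3}$ on Erdős–Rényi graphs [6]. On the complete graph, the regime below $N^{1/3}$ is analyzed rigorously in [7]. These single-path exponents depend on the topology.

The closest work is by Van Mieghem and Magdalena [8]. They gave the links independent costs $U^s$, with $U$ uniform on $(0,1)$, and simulated random graphs and square lattices. They found that the union of all shortest paths becomes a tree when $s$ exceeds a power of $N$, with a fitted exponent of about $0.6$. We know of no published proof of such a law. Their cost model is a special case of ours, and Corollary 1 gives the asymptotic exponent $1/2$, in particular for the periodic square lattice.

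Our Lemma 2 combines three classical percolation ideas: Menshikov's decomposition at pivotal links [9], the ghost field used by Aizenman and Barsky [10], and the fluctuation bounds of [11], [12]. Related estimates for clusters with many bridges appear in [13].

## III. System Model and Assumptions

### A. Channel Model

The network is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge3$ nodes. As in [1], the SNR $\gamma_e$ of link $e$, on a linear scale, is the same in both directions and constant during a training round. With BPSK or QPSK, a packet of $K$ 32-bit words crosses the link intact with probability $\mathrm e^{-w_e}$, where

$$
w_e=w(\gamma_e),\qquad w(\gamma)=-32K\ln\big(1-Q(\sqrt{2\gamma})\big). \tag{1}
$$

We call $w_e$ the *cost* of the link.

**Assumption 1.**

1. The SNRs $\gamma_e$ are independent exponential variables with arbitrary means $\bar\gamma_e>0$.
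2. The function $w$ is positive and continuously differentiable. It satisfies $-w'/w\ge1$ on $(0,\infty)$ and $-w'/w\le2$ on $[1,\infty)$.

The cost (1) satisfies item 2. With $x=\sqrt{2\gamma}$, $b=Q(x)$, and $\varphi$ the standard normal density,

$$
-\frac{w'}{w}=\frac{\varphi(x)}{xQ(x)}\cdot\frac{b}{-(1-b)\ln(1-b)} .
$$

The first factor lies in $[1,1+x^{-2}]$ by the Mills-ratio bounds. The second lies in $[1,(1-b)^{-1}]$, and $b<0.08$ for $\gamma\ge1$.

The choice $w(\gamma)=\mathrm e^{-\gamma}$ also satisfies item 2. It gives $w_e=U_e^{\bar\gamma_e}$ with $U_e$ uniform, which includes the model of [8].

### B. Routing Model

The *route* between two nodes is the path of minimum total cost, which is the path of minimum E2E-PER. It is almost surely unique. Let $\mathcal R$ be the set of links used by the routes between all pairs of nodes. If only some nodes are clients, their routes lie within $\mathcal R$, so our sufficient conditions for a tree still apply.

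Let $\mathcal T$ be the spanning tree of maximum total SNR, which is also the spanning tree of minimum cost. Define

$$
\gamma_{\min}=\min_{f\in\mathcal T}\gamma_f,\qquad 
\Psi=\mathbb E\sum_{f\in\mathcal T}\min\{1,\gamma_f^{-2}\}. \tag{2}
$$

No spanning tree has a larger minimum SNR than $\mathcal T$. A *shortcut* is a link outside $\mathcal T$ that costs less than the tree path between its endpoints.

## IV. Analysis of the Optimal Routes Under Fading

We reveal the links in decreasing order of SNR, opening link $e$ at time $t_e=-\ln\gamma_e$. The connected components of the open links are called *clusters*. By Kruskal's algorithm, $\mathcal T$ consists of the links that merge two clusters when they open. Two nodes share a cluster exactly when their tree path is open.

**Lemma 1.** *We have $\mathcal T\subseteq\mathcal R$, and every link of $\mathcal R\setminus\mathcal T$ is a shortcut. Let $e$ be a shortcut, and let $f$ and $g$ be the weakest and second weakest links of its tree path. Then $\gamma_e<\gamma_f<\gamma_g$. Just before $g$ opens, the links $e,f,g$ form a triangle on three distinct clusters.*

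*Proof:* A tree link is the cheapest link across the cut that it defines, so it is the route between its endpoints. Any link of $\mathcal R$ is the route between its endpoints, so it is a shortcut if it lies outside $\mathcal T$.

A link outside $\mathcal T$ is weaker than every link of its tree path. That path has at least two links because $\mathcal G$ is simple. Just before $g$ opens, $f$ and $g$ are its only closed links, so its three open pieces lie in distinct clusters. ∎

The routes therefore form a tree if and only if $\mathcal R=\mathcal T$, and we need to count triangles of clusters. Opening one side of a triangle creates a bridge. The next lemma shows that, in any graph, a cluster of $n$ vertices rarely has many more than $\sqrt n$ bridges in series, once nearly certain links are discounted.

**Lemma 2.** *In a finite multigraph, let each link $g$ be open independently with probability $1-\mathrm e^{-q_g}$, where $0<q_g<\infty$. Put $r_g=q_g/(\mathrm e^{q_g}-1)$, and let $K_x$ be the cluster of $x$. For $y\in K_x$, let $\rho(x,y)$ be the sum of $r_g$ over the open links whose removal separates $x$ from $y$. Then, for all $k>0$ and $n\ge1$,*

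$$
\Pr\big(y\in K_x,\ |K_x|\le n,\ \rho(x,y)\ge k\big)\le2\exp\Big(-\frac{k^2}{128n}\Big). \tag{3}
$$

*Proof:* Given in Appendix A.

Let $h_e(t)$ be the hazard rate of $t_e$. For distinct clusters $A,B$ at time $t$, let $H(A,B)$ be the sum of $h_e(t)$ over the links between them. This is the rate at which they merge. The weighted number of triangles is

$$
T(t)=\sum_{\{A_1,A_2,A_3\}}H(A_1,A_2)H(A_2,A_3)H(A_3,A_1).
$$

**Lemma 3.** *Suppose that the opening times are independent, with continuous, piecewise smooth hazard rates satisfying*

$$
0<h_e\le1,\qquad h_e'\le\kappa h_e,\qquad \kappa=10\ln N. \tag{4}
$$

*Then, for every $b\le0$,*

$$
\int_{-\infty}^b\mathrm e^{2t}\,\mathbb ET(t)\,dt\le C\ln^4N\;\mathbb E\sum_{f\in\mathcal T:\,t_f\le b}\mathrm e^{2t_f}+CN^{-19}. \tag{5}
$$

*Proof:* Given in Appendix B.

The proof rests on a balance. A triangle that closes creates two parallel links between clusters, and such pairs disappear when the clusters merge. Lemma 2 bounds the triangles in terms of these pairs, so the balance becomes an inequality that bounds itself. No information about the topology enters. This leads to the main result.

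**Theorem 1.** *Under Assumption 1, for every network and every $x>0$,*

$$
\Pr(\mathcal R\ne\mathcal T,\ \gamma_{\min}\ge x)\le C\Big(\frac{N\ln^6N}{x^2}+N^{-6}\Big), \tag{6}
$$

$$
\Pr(\mathcal R\ne\mathcal T)\le C\big(\Psi\ln^6N+N^{-6}\big). \tag{7}
$$

*If every $\bar\gamma_e\ge\ln^2N$, the right-hand side of (7) also bounds $\mathbb E|\mathcal R\setminus\mathcal T|$.*

*Proof:* Given in Appendix C.

Taking $x=\sqrt N\ln^4N$ in (6) gives the sufficient condition stated in the abstract.

A converse needs some redundancy, since $\mathcal G$ could itself be a tree. It is enough that, at some SNR level, part of the network has more links than a tree while each of its nodes can still be isolated.

**Theorem 2.** *Under Assumption 1, let $s,\ell\ge1$ and $\Delta\ge2$. Suppose that a subgraph $(\mathcal U,\mathcal E')$ with $n$ nodes satisfies the following conditions.*

1. *Every $e\in\mathcal E'$ has $\ell\le\bar\gamma_e\le\Delta\ell$.*
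2. *For every $v\in\mathcal U$, with probability at least $1/\Delta$, all links of $\mathcal G$ at $v$ have SNR at most $s$.*
3. *$\sum_{e\in\mathcal E'}\Pr(\gamma_e>s+\ell)\ge(1+1/\Delta)n$.*

*Then, with constants depending only on $\Delta$,*

$$
\mathbb E|\mathcal R\setminus\mathcal T|\ge\frac{cn}{\ell^2},\qquad 
\Pr(\mathcal R=\mathcal T)\le C\Big(\frac{\ell^2}{n}+\frac1{\sqrt n}\Big). \tag{8}
$$

*Proof:* Given in Appendix D.

Theorem 2 requires neither short cycles nor bounded degrees. Combined with Theorem 1, it locates the threshold in two broad families.

**Corollary 1.** *Let $\mathcal G$ be regular, of any degree, and 4-edge-connected. Let all links have mean SNR $\bar\gamma\ge10$. As $N\to\infty$, uniformly over such topologies,*

$$
\Pr(\mathcal R=\mathcal T)\to
\begin{cases}
0,&\bar\gamma=o(\sqrt N),\\
1,&\bar\gamma\ge\sqrt N\ln^4N .
\end{cases}
$$

*Moreover, for $\ln^2N\le\bar\gamma\le N^3$,*

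$$
\frac{cN}{\bar\gamma^2}\le\mathbb E|\mathcal R|-(N-1)\le\frac{CN\ln^7N}{\bar\gamma^2}.
$$

**Corollary 2.** *Place $N$ nodes independently and uniformly in the unit square. Let $\mathcal E$ be determined by the positions and contain every pair at distance at most $N^{-1/3}$. Give a link of length $d$ the mean SNR $\Gamma(\sqrt N d)^{-\alpha}$, where $\alpha\ge2$ is fixed and $\Gamma\to\infty$. Then the probability that the routes form a spanning tree tends to $0$ if $\Gamma=o(\sqrt N)$. It tends to $1$ if $\Gamma\ge\sqrt N\ln^{4+\alpha/2}N$.*

*Proof:* Both corollaries are proved in Appendix E.

When nodes are added to a fixed area at a fixed transmit power, $\Gamma$ grows like $N^{\alpha/2}\ge N$. Adding routing nodes, as in [1], therefore drives the routes onto a single tree.

Some connectivity condition is needed in Corollary 1. On a ring with the cost (1) and $\bar\gamma=o(N)$, the three smallest SNRs tend to zero in probability. The weakest link is then a shortcut, well beyond $\bar\gamma=\sqrt N$.

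We finally return to learning. As in [1], client $m$ has weight $p_m$, with $\sum_mp_m=1$. The indicator $e_{m,n}$ records whether a given segment $\boldsymbol\omega_m$ reaches client $n$, and $\varrho_{m,n}$ is the success probability of their route. Client $n$ aggregates with the coefficients $p_{m,n}=p_me_{m,n}/\sum_kp_ke_{k,n}$. Communication enters the convergence bound of [1] only through the estimate

$$
\mathbb E\sum_{m,n}(p_m-p_{m,n})^2\le\sum_{m,n}(1-\varrho_{m,n})(p_m^2+p_m). \tag{9}
$$

**Proposition 1.** *Suppose that all nodes are clients and $\mathcal R=\mathcal T$. Then one node lies on more than half of the routes, and R&A schedules at least $N(N-1)$ link crossings per segment. There is a protocol with $2(N-1)$ packets per segment that satisfies (9) with the same optimal $\varrho_{m,n}$.*

*Proof:* Removing a centroid of $\mathcal T$ leaves components of at most $N/2$ nodes, which gives the first claim. Each of the $N$ models must cross each tree link, which gives the second.

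For the last claim, use standard two-pass message passing on $\mathcal T$. Node $m$ sends one packet to each tree neighbor. It contains $(p_m\boldsymbol\omega_m,p_m)$ plus the sum of the pairs received intact from the other neighbors. The weight occupies one of the $K$ words. Client $n$ adds its own pair to all intact incoming pairs and divides the first component by the second.

The contribution of $m$ is included exactly when every packet along its route to $n$ is intact, which has probability $\varrho_{m,n}$. The indicators are now dependent, but (9) survives. With $z=\sum_mp_m(1-e_{m,n})$,

$$
\sum_m(p_m-p_{m,n})^2=\sum_m(1-e_{m,n})p_m^2+\frac{z^2}{(1-z)^2}\sum_me_{m,n}p_m^2 .
$$

The last term is at most $z^2\le z$. Taking expectations and summing over $n$ gives (9). ∎

This protocol lets relays see partial sums, which end-to-end encryption in R&A would prevent.

## V. Numerical Results

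We evaluate the ten-client network in Table II of [1], which has no fading. The carrier is 2500 MHz, the bandwidth is 30 MHz, the transmit power is 20 dBm, and the noise density is $-174$ dBm/Hz. Free-space loss then gives $\gamma\approx77.09/d^2$ at distance $d$ km.

Table I lists the tree links. A *rival* of a tree link $f$ is a link outside $\mathcal T$ whose tree path has $f$ as its weakest link.

**Table I. The tree $\mathcal T$ of the ten-client network**

| Tree link | SNR | Strongest rival | Rival's SNR |
|---|---|---|---|
| 2–7 | 358.7 | none | |
| 3–4 | 204.7 | none | |
| 1–6 | 141.6 | none | |
| 1–4 | 106.1 | 1–3 | 57.6 |
| 2–9 | 62.1 | 7–9 | 32.8 |
| 8–9 | 42.8 | 2–8 | 13.6 |
| 1–7 | 21.25 | 4–7 | 20.36 |
| 8–10 | 18.93 | 9–10 | 16.8 |
| 4–5 | 13.6 | 3–5 | 11.1 |

The tree SNRs differ pairwise by more than $2.3$. Since $-w'/w\ge1$, a tree path with weakest link $f$ costs at most $w_f/(1-\mathrm e^{-2.3})<1.12\,w_f$. Every rival of $f$ is weaker than $f$ by more than $0.8$, so it costs more than $2.2\,w_f$.

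Hence there is no shortcut, and all 45 routes lie on these nine links for every packet length. The nine links are among the 20 shortest pairs. This is consistent with Table III of [1], where the R&A traffic is identical at edge densities $0.5$, $0.7$, and $0.9$.

## VI. Conclusion

The minimum-E2E-PER routes of R&A D-FL collapse onto one spanning tree once the SNRs on that tree exceed $N^{1/2+o(1)}$. This holds on every topology. The exponent is exact for regular 4-edge-connected networks and for random geometric networks. Above the threshold, the routes have no path diversity, and in-network aggregation gives the same convergence bound with linear traffic.

Two limitations remain. The upper and lower bounds differ by logarithmic factors. The proofs also use independent fading, so they do not give the threshold when the node positions are the only source of randomness.

## Appendix

### A. Proof of Lemma 2

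Fix $\lambda\in(0,1/2]$. Mark $y$, and mark every other vertex independently with probability $\lambda$. For an induced subgraph $G'$ and a vertex $z$ in it, let $\mathcal A(G',z)$ be the event that the cluster of $z$ in $G'$ contains a mark. Write $u(G',z)$ for its probability. Let $\Pi(G',z)$ be the set of open links whose closure destroys this event. The set is empty if the event fails.

*1) One pivotal link.* We claim that

$$
\mathbb E\sum_{g\in\Pi(G',z)}r_g\le\lambda^{-1/2}\,u(G',z). \tag{10}
$$

Explore from $z$, querying one link at a time from the reached set to an unreached vertex. Inspect each vertex when it is reached. Stop at the first mark, or when no such link remains. Each inspection finds a mark with conditional probability at least $\lambda$, so the expected number of reached vertices is at most $u/\lambda$.

Put $a_g=1-\mathrm e^{-q_g}$, let $\xi_g$ indicate that $g$ is open, and define

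$$
Y=\sum_{g\text{ queried}}\frac{q_g}{a_g}(\xi_g-a_g).
$$

The inequality $q\le2\sinh(q/2)$ gives $q_g^2(1-a_g)/a_g\le a_g$. By orthogonality of martingale increments,

$$
\mathbb EY^2\le\sum_ga_g\Pr(g\text{ is queried})\le u/\lambda .
$$

The last step holds because every open query reaches a new vertex.

The event $\mathcal A\cap\{g\text{ is not queried}\}$ does not depend on $\xi_g$. Therefore

$$
\mathbb E[Y\mathbf 1_{\mathcal A}]
=\sum_g\frac{q_g}{a_g}\mathbb E[(\xi_g-a_g)\mathbf 1_{\mathcal A}]
=\sum_g\frac{q_g(1-a_g)}{a_g}\Pr(g\in\Pi)
=\mathbb E\sum_{g\in\Pi}r_g .
$$

The Cauchy–Schwarz inequality now gives (10).

*2) Several pivotal links.* Let $G$ be the whole multigraph and $\Pi=\Pi(G,x)$. Order the links of $\Pi$ along an open path from $x$ to a mark.

A link $g$, oriented from $z'$ to $z$, belongs to $\Pi$ exactly when the following hold:

- $g$ is open;
- the cluster $D$ of $x$ after deleting $g$ is unmarked and contains $z'$ but not $z$;
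- $\mathcal A(G-D,z)$ occurs.

The earlier links of $\Pi$ are those separating $x$ from $z'$ in $D$. The later ones form $\Pi(G-D,z)$. For fixed $g$ and $D$, the first two conditions and the earlier links are independent of the links and marks in $G-D$.

Let $\sigma_j$ be the elementary symmetric polynomial of degree $j$ in $(r_g)_{g\in\Pi}$. For $j\ge1$, decompose $\mathbb E\sigma_{j+1}$ according to the $j$-th selected link $g$ and its set $D$. The sum over the last selected link contributes the left-hand side of (10) for $(G-D,z)$. In the same decomposition of $\mathbb E\sigma_j$, that factor is $u(G-D,z)$. Hence $\mathbb E\sigma_{j+1}\le\lambda^{-1/2}\mathbb E\sigma_j$. Together with (10), this gives $\mathbb E\sigma_j\le\lambda^{-j/2}$, so

$$
\mathbb E\prod_{g\in\Pi}\Big(1+\frac{\sqrt\lambda}2r_g\Big)\le\sum_{j\ge0}2^{-j}=2. \tag{11}
$$

*3) Removing the marks.* Condition on the event in (3). With probability at least $(1-\lambda)^n\ge\mathrm e^{-2\lambda n}$, the only mark in $K_x$ is $y$. In that case $\sum_{g\in\Pi}r_g=\rho(x,y)\ge k$.

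Since $1+v\ge\mathrm e^{v/2}$ on $[0,1]$, inequality (11) bounds the probability in (3) by $2\exp(2\lambda n-k\sqrt\lambda/4)$. We may assume $k\le n$, because $\rho(x,y)<|K_x|$. Choosing $\sqrt\lambda=k/(16n)$ proves (3). ∎

### B. Proof of Lemma 3

Let $I$ be the left-hand side of (5). For a function $F$ of a pair of current clusters, define

$$
[F]=\int_{-\infty}^b\mathrm e^{2t}\,\mathbb E\sum_{\{A,B\}}H(A,B)F(A,B)\,dt
=\mathbb E\sum_{f\in\mathcal T:\,t_f\le b}\mathrm e^{2t_f}F(A_f,B_f).
$$

Here $A_f,B_f$ are the clusters that $f$ merges. The equality holds because $H$ is the merger rate. All quantities below are finite, since $\sum_eh_e\le N^2$.

For $t\in(j,j+1]$ with $j$ an integer, call the clusters at time $j-1$ *atoms*. Let $\nu(A)$ be the number of atoms in $A$, and put $m(A,B)=\min\{\nu(A),\nu(B)\}$.

*1) Balance of parallel links.* Let $S(t)=\sum_{\{A,B\}}H(A,B)^2$. Between mergers, (4) gives $S'\le2\kappa S$. A merger of $A$ and $B$ changes $S$ by

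$$
2\sum_{D\ne A,B}H(A,D)H(B,D)-H(A,B)^2 .
$$

Multiplying by the rate $H(A,B)$ and summing over pairs gives

$$
\frac d{dt}\mathbb ES\le2\kappa\,\mathbb ES+6\,\mathbb ET-\mathbb E\sum_{\{A,B\}}H(A,B)^3 .
$$

Multiply by $\mathrm e^{2t}$ and integrate over $(-\infty,b]$. Since $S$ is bounded and nonnegative,

$$
[H^2]\le6I+(2\kappa+2)[H]. \tag{12}
$$

*2) Triangles and bridges.* Fix $t\in(j,j+1]$, condition on the state at time $j-1$, and contract the atoms. The links between atoms are open at time $t$ independently, with probabilities $1-\mathrm e^{-q_g}$, where

$$
q_g=\int_{j-1}^th_g\ge h_g(t)\int_0^1\mathrm e^{-\kappa v}\,dv\ge\frac{h_g(t)}{2\kappa}.
$$

In the notation of Lemma 2, it follows that

$$
h_g(t)\Pr(g\text{ closed})\le2\kappa\,r_g\Pr(g\text{ open}). \tag{13}
$$

Expand $T(t)$ as a sum over triples of links. In each triangle, let $A_3$ be a cluster with the most atoms. Let $g$ join $A_1$ to $A_2$, and let $e$ and $f$ join these two clusters to $A_3$.

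Use (13) to switch $g$ from closed to open. Afterwards, $D=A_1\cup A_2$ is a cluster with $\nu(D)\le2\nu(A_3)$. Both $e$ and $f$ join $D$ to $A_3$, and $g$ separates their end atoms $x_e,x_f$ in $D$. Summing over $g$ yields

$$
\mathbb ET(t)\le2\kappa\,\mathbb E\sum_{(D,A):\,\nu(D)\le2\nu(A)}\ \sum_{\{e,f\}\text{ joining }D,A}h_eh_f\,\rho(x_e,x_f).
$$

Apply Lemma 2 with $k=60\sqrt{n\ln N}$, and take a union bound over $x$, $y$, and $n\le N$. Except with probability $2N^{-25}$, every pair of atoms in every cluster $D$ has $\rho\le60\sqrt{\nu(D)\ln N}$. On the exceptional event, use $\rho\le N$ and $\sum_eh_e\le N^2$. Since $\nu(D)\le2m(D,A)$, integration over $t$ gives

$$
I\le C\ln^{3/2}N\,[H\sqrt m]+CN^{-19}. \tag{14}
$$

*3) The smaller side of a merger.* Put $j'=\min\{j+1,b\}$. During $(j,j']$, an atom lies on the smaller side of at most $\log_2N$ mergers, because its cluster at least doubles each time. The number of atoms involved is at most twice the number of mergers during $(j-1,j']$. On this interval, $\mathrm e^{2t}$ varies by a factor of at most $\mathrm e^4$. Summing over $j$ gives

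$$
[m]\le C\ln N\,[1]. \tag{15}
$$

*4) Closing the inequality.* By $m\ge1$ and the Cauchy–Schwarz inequality, $[H]\le[H\sqrt m]\le\sqrt{[H^2][m]}$. Thus (12), (14), and (15) imply

$$
I+[H^2]\le C\ln^2N\sqrt{[H^2][1]}+CN^{-19}\le[H^2]+C\ln^4N\,[1]+CN^{-19}.
$$

Subtracting the finite quantity $[H^2]$ proves (5). ∎

### C. Proof of Theorem 1

*1) Regularizing the hazard rates.* With $y=\mathrm e^{-t}/\bar\gamma_e$, Rayleigh fading gives

$$
h_e=\frac y{\mathrm e^y-1}<1,\qquad \frac{h_e'}{h_e}=y+h_e-1\le y .
$$

So (4) holds after the time $t_e^*$ at which $y=\kappa$. Before that time, replace $h_e(t)$ by $h_e(t_e^*)\mathrm e^{\kappa(t-t_e^*)}$. The modified rates satisfy (4) everywhere.

Under either law, $e$ opens before $t_e^*$ with probability at most $(\mathrm e^\kappa-1)^{-1}$. Conditionally on not doing so, the two laws agree. The two networks can therefore be coupled to coincide except with probability $N^{-8}$. The modification changes $\Psi$ by at most $N^{-7}$.

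*2) Shortcuts require near ties.* Put $\gamma_0=500\ln^2N$. Call a shortcut *deep* if the weakest link of its tree path has SNR below $\gamma_0$.

Every exponential density is at most $1/2$ on $[1,\infty)$. Hence, except with probability $N^{-8}$, every SNR exceeding $2$ differs from all other SNRs by more than $N^{-12}$.

On this event, let $e$ be a shortcut that is not deep, and take $f,g$ from Lemma 1. By Assumption 1,

$$
(1+N^{-12})w_f<w_e<\min\{w_f+Nw_g,\ Nw_f\}.
$$

Thus $w_f<N^{13}w_g$ and $w_e<N^{14}w_g$, which gives $\gamma_g-\gamma_e<14\ln N$. Since $\gamma_g\ge\gamma_0$, both $e$ and $f$ open within time $\tau=28\,\mathrm e^{t_g}\ln N$ after $g$. Moreover, $\kappa\tau<\ln2$.

*3) Counting.* In the modified network, a closed link $g$ opens at rate $h_g(t)$. Two other specified closed links $e,f$ then both open within time $\tau$ with probability at most $(2\tau)^2h_e(t)h_f(t)$, by (4). Each triangle has six orderings. For $b\le-\ln\gamma_0$, the expected number of such triples with $t_g\le b$ is therefore at most

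$$
C\ln^2N\int_{-\infty}^b\mathrm e^{2t}\,\mathbb ET(t)\,dt
\le C\ln^6N\;\mathbb E\sum_{f\in\mathcal T:\,t_f\le b}\gamma_f^{-2}+CN^{-18}, \tag{16}
$$

by Lemma 3. Distinct shortcuts give distinct triples. The two exceptional events add at most $2N^{-6}$ to the expected number of shortcuts.

To prove (6), we may assume $x\ge\gamma_0$, since otherwise the bound exceeds one for large $C$. On $\{\gamma_{\min}\ge x\}$, no shortcut is deep and every shortcut has $t_g\le-\ln x$. Apply (16) with $b=-\ln x$, where the sum is at most $N/x^2$.

To prove (7), apply (16) with $b=-\ln\gamma_0$. A deep shortcut requires $\gamma_{\min}<\gamma_0$, which has probability at most $\gamma_0^2\Psi$ by Markov's inequality.

Finally, suppose that every $\bar\gamma_e\ge\ln^2N$. Consider the unit time interval in which the SNR level falls from $\mathrm e\gamma_0$ to $\gamma_0$. On it, all original hazard rates are at least $c$, and every deep shortcut joins distinct clusters. The expected number of deep shortcuts is therefore at most $1/c$ times the expected number of mergers in this interval. The latter is at most $\mathrm e^2\gamma_0^2\Psi$, which proves the last assertion. ∎

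### D. Proof of Theorem 2

Constants in this proof depend on $\Delta$. Call a link *weak* if its SNR is at most $s$, and *strong* if its SNR exceeds $s+\ell$. Condition 2 implies

$$
\sum_{e\ni v}\Pr(e\text{ is not weak})\le\ln\Delta,\qquad v\in\mathcal U. \tag{17}
$$

Divide $(s,s+\ell]$ into $M\ge3\ell$ equal *windows*. Within a window, costs differ by a factor of at most $\mathrm e^{2/3}<2$.

*1) Patterns.* A *pattern* $\pi$ consists of a window and a walk $u'uvv'$ along three distinct links of $\mathcal E'$. We allow $u'=v'$, and call $u,v$ the *inner* nodes. Define three events.

- $L_\pi$: the three links have SNRs in the window, and all other links at $u$ or $v$ are weak.
- $O_\pi$: the three links are strong.
- $J_\pi$: $u'$ and $v'$ are connected in $\mathcal G-\{u,v\}$ by links with SNRs above the window.

The first two events depend only on links at $u$ or $v$, and the third only on the other links. By conditions 1 and 2,

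$$
\Pr(L_\pi)\ge\Delta^{-5}M^{-3}\Pr(O_\pi). \tag{18}
$$

Say that $\pi$ *occurs* if $L_\pi\cap J_\pi$ holds. Its weakest link $e$ is then the weakest link of a cycle, so $e\notin\mathcal T$. Any other path between the endpoints of $e$ uses either a weak link or both remaining links of the pattern. Such a path costs more than $w_e$, so $e\in\mathcal R\setminus\mathcal T$.

An inner node of an occurring pattern has exactly two links that are not weak. Hence each node is inner in at most four occurring patterns, and each link belongs to at most eight.

*2) The mean.* Let $Z$ count the strong links of $\mathcal E'$ that lie on a cycle of such links. A graph on $n$ nodes has fewer than $n$ bridges. Condition 3, (17), and Chebyshev's inequality therefore give

$$
\mathbb EZ\ge n/\Delta,\qquad \Pr\big(Z<n/(2\Delta)\big)\le C/n .
$$

For every window, each link counted by $Z$ is the middle link of a pattern satisfying $O_\pi\cap J_\pi$. By (18),

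$$
8\,\mathbb E|\mathcal R\setminus\mathcal T|\ge\sum_\pi\Pr(L_\pi\cap J_\pi)\ge cM^{-2}\,\mathbb EZ .
$$

Taking $M=\lceil3\ell\rceil$ proves the first bound in (8).

*3) The probability.* Let $B_\pi$ be the event that no pattern with the same or a higher window occurs in the network $\mathcal G-\{u,v\}$. This event does not depend on the links at $u$ or $v$. Call $\pi$ *leading* if $L_\pi\cap J_\pi\cap B_\pi$ holds.

There are at most 16 leading patterns. To see this, take a leading pattern $\pi$ with the lowest window, and let $\pi'$ be any leading pattern. The nodes $u,v$ have no link above the window of $\pi'$. If the walk of $\pi'$ avoided $u$ and $v$, then $\pi'$ would occur in $\mathcal G-\{u,v\}$, contradicting $B_\pi$. So that walk meets $\{u,v\}$, and $\pi'$ has an inner node in $\{u',u,v,v'\}$. This allows at most 16 patterns. By (18),

$$
16\ge cM^{-3}\sum_\pi\Pr(O_\pi\cap J_\pi\cap B_\pi). \tag{19}
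$$

Call a pattern *tied* if its three links have SNRs in its window. Call a strong link $uv\in\mathcal E'$ *suspect* if some tied pattern avoiding $u,v$ has an inner node joined to $u$ or $v$ by a link that is not weak.

A link $e\in\mathcal E'$ falls in a given window with probability at most $\Pr(e\text{ is not weak})/M$. The definition of a suspect link involves five distinct links. Summing over them with (17), the expected number of suspect links is at most $Cn/M^2$. Thus, except with probability $C/n+C/M^2$, at least $n/(4\Delta)$ links counted by $Z$ are not suspect.

If $\mathcal R=\mathcal T$, no pattern occurs in $\mathcal G$. If in addition the strong link $uv$ is not suspect, none occurs in $\mathcal G-\{u,v\}$ either. Each of these $n/(4\Delta)$ links then supplies $M$ patterns satisfying $O_\pi\cap J_\pi\cap B_\pi$. Inequality (19) gives

$$
\Pr(\mathcal R=\mathcal T)\le C\Big(\frac{M^2}n+\frac1{M^2}\Big).
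$$

Choosing $M=\lceil\max\{3\ell,n^{1/4}\}\rceil$ proves the second bound in (8). ∎

### E. Proofs of Corollaries 1 and 2

*1) Regular topologies.* Let $k(x)$ be the number of clusters formed by links of SNR at least $x$. Exactly $k(x)-1$ tree links have SNR below $x$.

When there are $k\ge2$ clusters, 4-edge-connectivity gives at least $2k$ links between distinct clusters. In the clock $q=-\ln(1-\mathrm e^{-x/\bar\gamma})$, each closed link opens at rate one. Therefore $\frac d{dq}\mathbb E(k-1)\le-2\,\mathbb E(k-1)$, and

$$
\mathbb E[k(x)-1]\le N(1-\mathrm e^{-x/\bar\gamma})^2\le N\min\{1,x/\bar\gamma\}^2 .
$$

It follows that

$$
\Psi=\int_1^\infty2x^{-3}\,\mathbb E[k(x)-1]\,dx\le\frac{N(1+2\ln\bar\gamma)}{\bar\gamma^2}.
$$

Theorem 1 gives the limit $1$ and the upper bound on $\mathbb E|\mathcal R|$.

For the other direction, let $d\ge4$ be the degree. Apply Theorem 2 to the whole graph with $s=\bar\gamma\ln(2d/5)$ and $\ell=\bar\gamma/10$. The probability in condition 2 is $(1-5/(2d))^d\ge(3/8)^4$. The sum in condition 3 is $\frac54\mathrm e^{-0.1}N>1.1N$. All three conditions hold with $\Delta=51$.

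*2) Geometric networks.* Constants may now depend on $\alpha$. Divide the square into equal square cells of side about $C\sqrt{\ln N/N}$. For large $C$, a Chernoff bound shows that every cell holds at least $100\ln N$ nodes, except with probability $N^{-3}$. Condition on such positions, for which the network is connected.

Nodes in the same or adjacent cells are linked with mean SNR at least $x=c\Gamma\ln^{-\alpha/2}N$. For two such nodes, each further node in the first node's cell is joined to both at SNR at least $x$ with probability at least $\mathrm e^{-2}$, independently. A union bound gives $\gamma_{\min}\ge x$ with probability $1-o(1)$. The limit $1$ follows from (6).

For the other direction, use cells of side about $3/\sqrt N$. With probability bounded below, a cell contains four nodes whose pairwise distances lie in $[1/\sqrt N,2/\sqrt N]$. Moving one node changes the number of such cells by at most two. By the bounded-differences inequality, there are $c_1N$ disjoint groups of this kind with probability $1-o(1)$.

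Take $s=\ell=2^{-\alpha}\Gamma/10$. The six links within a group have means in $[10\ell,10\cdot2^\alpha\ell]$. Each exceeds $s+\ell$ with probability at least $\mathrm e^{-0.2}$, and $6\mathrm e^{-0.2}>4.9$. For large $\Delta$, conditions 1 and 3 therefore hold for any collection of groups.

Given the positions, the negative logarithm of the probability in condition 2 is at most

$$
X_v=\sum_{u\ne v}\phi(\sqrt N d_{uv}),\qquad \phi(r)=-\ln\big(1-\exp(-2^{-\alpha}r^\alpha/10)\big).
$$

Since $\phi(|z|)$ is integrable on the plane, $\mathbb EX_v\le C$. Fix $\varepsilon>0$. By Markov's inequality, there is a constant $\Delta$ such that, with probability at least $1-\varepsilon$, fewer than $c_1N/2$ nodes have $X_v>\ln\Delta$. Discard the groups containing them and apply Theorem 2 to the rest. If $\Gamma=o(\sqrt N)$, this gives $\limsup\Pr(\mathcal R=\mathcal T)\le\varepsilon$. Since $\varepsilon$ is arbitrary, the limit is $0$. ∎
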